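# Poisson shot noise removal without an oracle: the exact adaptive risk on Hölder images at every light level

Claude

*Autonomous unpublished manuscript*

**Abstract** Jin, Grama and Liu proved that an oracle non-local means estimator restores a pixel of a $\beta$-Hölder image, $0<\beta\le1$, from $n$ Poisson counts with mean square error $O(n^{-\beta/(\beta+1)})$, provided that the search window is tuned to $\beta$. We construct a filter which uses only the counts, an upper bound on the peak intensity and a positive lower bound on $\beta$. With the tuned window it has the same rate. With windows of larger order, for $\beta<1$ and a fixed positive intensity below the peak bound, its worst-case risk is of smaller order than that of the oracle with the best bandwidth for the class. Our bound is non-asymptotic. It covers every window size, every intensity down to zero, and Hölder exponents and constants which may differ along the two axes. When the logarithmic cost of adaptation tends to infinity, its constant is optimal among estimators which are nearly rate optimal on Lipschitz images. The filter combines linear tests rather than patch weights, and the results are theoretical.

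**Keywords** Poisson shot noise · mean square error · oracle estimator · sharp adaptation · anisotropic Hölder classes

## 1 Introduction

In low light, the value recorded at a pixel is a Poisson count whose variance equals the unknown intensity. The amount of smoothing that a pixel needs therefore depends on its brightness as well as on the regularity of the image. In the darkest regions there are so few photons that a Gaussian approximation misjudges the probability of a large error.

Jin, Grama and Liu [10] adapted the non-local means filter [3] to this noise. Their main theorem concerns an oracle, whose weights are computed from the true image. For a $\beta$-Hölder image with $n$ pixels, the oracle has risk $O(n^{-\beta/(\beta+1)})$ when the search window has width of order $n^{-1/(2\beta+2)}$ and the bandwidth is not too small. They also study estimated weights, and a version with sample splitting appears in [9]. In all these statements the window is chosen with knowledge of $\beta$.

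When $\beta$ is unknown, pointwise estimation costs a logarithmic factor [2, 14]. Lepski and Spokoiny [15] and Klemelä and Tsybakov [12] found exact constants for this cost in Gaussian white noise, over one-dimensional or isotropic scales of classes. Butucea [4] did so for Sobolev densities at points of positive density. For anisotropic Hölder classes in white noise, Klutchnikoff [13] obtained the pointwise adaptive rates, and Bertin [1] studied sharp adaptation in the supremum norm. Patschkowski and Rohde [16] and Ray and Schmidt-Hieber [17] showed that the rates improve where the function is small, and determined them up to logarithmic factors. None of these works gives the exact pointwise constant for an anisotropic Hölder scale or near a zero of the intensity.

In this paper we remove both the oracle and the tuning from the theorem of [10], and we determine the exact constant. Let $\theta$ be one plus the logarithm of the factor by which the window exceeds the tuned one.

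(a) At a fixed positive intensity below the peak bound, the oracle of [10] with the best bandwidth for the class has worst-case risk of order $\theta^{1/(\beta+1)}n^{-\beta/(\beta+1)}$ (Theorem 1). Our filter has risk $O(\theta^{\beta/(\beta+1)}n^{-\beta/(\beta+1)})$ (Corollary 1). It needs an upper bound on the peak and a lower bound $b>0$ on the exponents.

(b) For all windows, intensities, Hölder constants and exponents in $[b,1]$, its risk is at most $(1+C\ell^{-1/5})\psi^2$ (Theorem 2). Here $\psi$ is defined by explicit scalar equations, $\ell\ge1$ is the logarithmic cost of adaptation, and $C$ depends only on $b$. The regularity may differ along the two axes.

(c) As $\ell\to\infty$, an estimator which is within a factor $e^{o(\ell)}$ of this bound on the Lipschitz classes has worst-case risk at least $(1-o(1))\psi^2$, at each intensity lying at least $\psi$ below the peak bound (Theorem 3).

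Two effects enter the constant. At dark pixels it is governed by the Poisson divergence instead of its quadratic approximation. In the anisotropic scale, the least favourable alternative to a dark spot can be a bright ridge instead of a flat image.

Several tools are borrowed. Estimating a functional by testing its level goes back to Donoho and Liu [6]. Linear tests between convex sets of Poisson intensities, and their max–min combination, are due to Goldenshluger, Juditsky and Nemirovski [7, 11]. Summing binary decisions over levels is the principle of stack filters [19]. Cai and Low [5] showed that distances between classes govern adaptation up to constant factors, and our lower bound uses the two-point method of [2, 14]. The main new step is the sharp separation estimate of Lemma 4.

Section 2 treats the oracle, Section 3 defines the filter and states its properties, and Section 4 gives explicit risks. The proofs follow the conclusion, in Section 6.

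## 2 The oracle estimator

### 2.1 Poisson noise model and notation

An image $u$ with values in $[0,\Gamma]$ is sampled on a regular lattice of $n=N^2$ pixels in the unit square. We observe independent counts $v(x)\sim\mathcal P(u(x))$ and estimate $\lambda=u(x_0)$ at a pixel $x_0$.

The search window is a block of $D\times D$ pixels containing $x_0$, and all estimators use the counts in this window. We measure positions in pixels from $x_0$. Thus $x_0=0$ and the window is $W=W_1\times W_2$, where each $W_i$ consists of $D$ consecutive integers including $0$. The window need not be centred, so boundary pixels are covered.

Fix $b\in(0,1]$. A *modulus* is a function
$$\omega(x)=\max\{\omega_1(x_1),\omega_2(x_2)\},\qquad \omega_i(z)=L_i|z/N|^{\beta_i},\quad L_i>0,\quad \beta_i\in[b,1].$$
We also write $\omega_i(x)=\omega_i(x_i)$ and $\omega_0=0$.

**Definition 1** The class $\Sigma(\omega,\lambda)$ consists of the images $u:W\to[0,\Gamma]$ such that
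$$u(0)=\lambda,\qquad |u(x)-u(y)|\le\omega(x-y)\quad(x,y\in W).\tag{1}$$
The *isotropic scale* consists of the moduli with $\omega_1=\omega_2$, and for it we put $J=\{0\}$. The *anisotropic scale* consists of all moduli, and for it we put $J=\{0,1,2\}$.

For an isotropic modulus, (1) is the Hölder condition of [10] on the window. For $t>0$ let
$$h_i(t)=N(t/L_i)^{1/\beta_i},\qquad m_i(t)=\min\{D,\max(1,h_i(t))\},\qquad m(t)=m_1(t)m_2(t).\tag{2}$$
Up to a factor $9$, $m(t)$ is the number of pixels of $W$ with $\omega(x)\le t$.

The letters $c,C$ denote positive constants which may change from line to line. They depend only on $b$ unless stated otherwise.

### 2.2 The oracle with a large search window

With the similarity function $\rho(x)=|u(x)-u(0)|$ and a bandwidth $H>0$, the oracle of [10] is
$$u_H^*=\frac1S\sum_{x\in W}e^{-\rho^2(x)/H^2}v(x),\qquad S=\sum_{x\in W}e^{-\rho^2(x)/H^2}.$$
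For an isotropic modulus with parameters $\beta,L$, put
$$D_n=n^{\beta/(2\beta+2)},\qquad \theta=1+\ln^+(D/D_n).\tag{3}$$
The window condition of [10, Theorem 1] is $D\asymp D_n$, and its rate is $D_n^{-2}$.

**Theorem 1** *Let $\omega$ be isotropic, $0<\lambda<\Gamma$ and $D\ge c_1D_n$ with $c_1>0$. Then*
$$\inf_{H>0}\ \sup_{u\in\Sigma(\omega,\lambda)}\mathbb E(u_H^*-\lambda)^2\asymp\theta^{\frac1{\beta+1}}\,n^{-\frac{\beta}{\beta+1}},$$
*with constants depending only on $\beta,L,\lambda,\Gamma,c_1$.*

The proof is in Section 6.1. Here $H$ may depend on the class and on $\lambda$, but not otherwise on the image. For such bandwidths, the theorem shows that the oracle loses the rate $n^{-\beta/(\beta+1)}$ as soon as $D/D_n\to\infty$.

## 3 Adaptive Poisson shot noise filter

From now on we fix one of the two scales.

### 3.1 The adaptive risk

The Kullback–Leibler divergence of $\mathcal P(a)$ from $\mathcal P(a+d)$ is
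$$k(a,d)=\int_0^d\frac{y\,dy}{a+y}=d-a\ln(1+d/a)\qquad(a,d\ge0),$$
with $k(0,d)=d$. Given $\omega$ and $\lambda$, define for $j\in J$
$$K_j(t)=\sum_{x\in W}k\big(\lambda+\omega(x),\,(t-\omega(x)-\omega_j(x))^+\big),\tag{4}$$
$$\ell_0(t)=\ln\frac{D^2}{m(t)},\qquad \ell_j(t)=\max\Big\{\frac23\ln\frac{D}{m_{3-j}(t)},\ \ln\frac{D}{m(t)}\Big\}\quad(j=1,2).\tag{5}$$
The sum $K_0$ measures how well a dark spot can be told from a flat image. The sums $K_1,K_2$ do the same for ridges.

Each $K_j$ increases continuously from $0$ to $\infty$. Each $\ell_j$ is continuous and non-increasing, with $0\le\ell_j\le\ell_0$. We can therefore set
$$\psi=\psi(\omega,\lambda)=\min\{t>0:K_j(t)\ge1+\ell_j(t)\text{ for all }j\in J\},\qquad \ell=1+\ell_0(\psi).\tag{6}$$

We also define a signal-to-noise ratio $V$ and a number $r>0$ by
$$V(t)=\frac{m(t)\,t^2}{\lambda+t},\qquad V(r)=1.\tag{7}$$
The mean of the counts over $\{\omega\le r\}$, which requires knowledge of $\omega$ and $\lambda$, has risk at most $2r^2$.

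### 3.2 Construction of the filter

The *levels* are the positive multiples $s\le\Gamma$ of $D^{-2}$. At each level the filter decides whether $u(0)$ is above or below $s$.

Let $V_0$ be a large constant depending only on $b$. Consider a pair $A=(\omega,\lambda)$ with $\omega$ in the scale, $\lambda\in[0,\Gamma]$ and $t=|s-\lambda|>0$. We say that $A$ lies *above* or *below* $s$ according as $\lambda>s$ or $\lambda<s$. It is *admissible at level $s$* if
$$V(t)\ge V_0\quad\text{and}\quad K_j(t)\ge\ell_j(t)+V(t)^{4/5}\quad\text{for all }j\in J.\tag{8}$$
To an admissible pair we attach the positive numbers
$$p=2\ln\frac tr,\qquad q=\ln\frac{D^2t^2}{\lambda+t}=\ell_0(t)+\ln V(t),$$
and the convex polytope $\mathcal U_A$ of images $u:W\to[0,\Gamma]$ satisfying
$$|u(0)-\lambda|\le\frac tq,\qquad |u(x)-u(y)|\le\omega(x-y)+\frac tq\quad\text{whenever }\omega(x-y)\le t.\tag{9}$$
Primes denote the quantities attached to a second pair $A'$.

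**Step 1.** For each level $s$, take the finite set of admissible pairs constructed in Lemma 2. Split it into the set $\mathcal H_s^+$ of pairs above $s$ and the set $\mathcal H_s^-$ of pairs below $s$.

**Step 2.** For $A\in\mathcal H_s^+$ and $A'\in\mathcal H_s^-$, put $G=\sqrt q+\sqrt{q'}$. Choose weights $w$ and a threshold $\xi$ such that the test $\phi_{A,A'}=\mathbf 1\{\sum_xw(x)v(x)>\xi\}$ satisfies
$$\sup_{f\in\mathcal U_A}\mathbb P_f(\phi_{A,A'}=0)\le e^{-p-G},\qquad \sup_{g\in\mathcal U_{A'}}\mathbb P_g(\phi_{A,A'}=1)\le e^{-p'-G}.\tag{10}$$
By Lemmas 3 and 4, such weights exist and are obtained by solving a convex inequality.

**Step 3.** With $\max\emptyset=0$ and $\min\emptyset=1$, set
$$\Phi_s=\max_{A\in\mathcal H_s^+}\ \min_{A'\in\mathcal H_s^-}\phi_{A,A'},\qquad \hat u(x_0)=\frac1{D^2}\sum_s\Phi_s.\tag{11}$$

Steps 1 and 2 involve neither the data nor the true image.

### 3.3 Convergence and optimality

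**Theorem 2** *There are constants $V_0$ and $C$, depending only on $b$, such that the filter (11) is well defined and has the following property. For all $N$, $W$ and $\Gamma$, every modulus $\omega$ of the scale and every $\lambda\in[0,\Gamma]$,*
$$\sup_{u\in\Sigma(\omega,\lambda)}\mathbb E\big(\hat u(x_0)-u(x_0)\big)^2\le\big(1+C\ell^{-1/5}\big)\psi^2.$$

The proof is in Section 6.2. Since the constants $L_i$ are unrestricted, every image with values in $[0,\Gamma]$ belongs to some of the classes. The filter obeys the smallest of the corresponding bounds.

**Theorem 3** *Let $B\ge1$. Suppose that an estimator $\tilde u$ has risk at most $B\psi^2(\omega',\lambda')$ on $\Sigma(\omega',\lambda')$, for every $\lambda'\in[0,\Gamma]$ and every modulus $\omega'$ of the scale with $\beta_1'=\beta_2'=1$. Then for every $\omega$ of the scale and every $\lambda\ge0$ with $\lambda+\psi\le\Gamma$,*
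$$\sup_{u\in\Sigma(\omega,\lambda)}\mathbb E\big(\tilde u-u(x_0)\big)^2\ge\Big(1-C\ell^{-1/3}-C\,\frac{\ln B}{\ell}\Big)\psi^2.$$

The proof is in Section 6.3. Our filter satisfies the hypothesis with a constant $B$. So does any estimator with risk $O(r^2)$ on the Lipschitz classes, because $r\le9\psi$ by Lemma 1. The hypothesis cannot be dropped, since the constant estimator $\tilde u=\lambda$ has zero risk on $\Sigma(\omega,\lambda)$. When $\ell$ stays bounded, we make no claim about the constant.

## 4 Explicit risks

The first corollary gives the conclusion of [10, Theorem 1] for a filter without oracle, and extends it to all larger windows.

**Corollary 1** *Let $u$ satisfy (1) with an isotropic modulus, and let $D\ge c_1D_n$ with $c_1>0$. Then the filter of either scale satisfies*
$$\mathbb E\big(\hat u(x_0)-u(x_0)\big)^2\le C\,\theta^{\frac{\beta}{\beta+1}}\,n^{-\frac{\beta}{\beta+1}},$$
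*where $C$ depends only on $b,\beta,L,\Gamma,c_1$.*

For $D\asymp D_n$ this is $O(n^{-\beta/(\beta+1)})$. In the setting of Theorem 1, the worst-case risk of the oracle is at least $c\,\theta^{(1-\beta)/(1+\beta)}$ times ours. As in [10], a point between pixels is estimated at a neighbouring pixel, which adds only $O(n^{-\beta})$ for an image that is Hölder on the unit square.

For the second corollary, put $\kappa=1/\beta_1+1/\beta_2$, $\bar L=L_1^{1/\beta_1}L_2^{1/\beta_2}$, $\gamma_0=\kappa$ and $\alpha_0=1$. For $j=1,2$ put
$$\gamma_j=\max\Big\{\frac{2}{3\beta_{3-j}},\ \frac\kappa2-1\Big\},\qquad \alpha_j=\frac1{\beta_j}\int_0^{1/2}z^{1/\beta_j-1}(1-z)^{1/\beta_{3-j}}\,dz.$$

**Corollary 2** *Fix the parameters $\beta_i,L_i$ of a modulus of the scale. Let the window be centred, with $D\asymp N\to\infty$. In both of the following cases $\ell\asymp\ln n$.*

*(i) If $\lambda>0$ is fixed and $|1/\beta_1-1/\beta_2|<2$, then*
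$$\psi^2\sim\Big(\frac{\kappa+1}{4}\,\max_{j\in J}\frac{\gamma_j}{\alpha_j}\cdot\frac{\lambda\bar L\ln n}{n}\Big)^{2/(\kappa+2)}.$$

*(ii) In the isotropic scale, let $\mu_n=L^{2/(\beta+2)}(\ln n/n)^{\beta/(\beta+2)}$ and suppose that $\lambda/\mu_n\to a\in[0,\infty)$. Then $\psi\sim y\mu_n$, where $y>0$ is the solution of*
$$\int_0^yz^{2/\beta}\ln\frac{a+y}{a+z}\,dz=\frac1{2(\beta+2)}.$$

Both corollaries are proved in Section 6.4. In the isotropic scale, Corollary 2 gives
$$\psi^2\sim L^{\frac2{\beta+1}}\Big(\frac{\beta+2}{2\beta^2}\,\frac{\lambda\ln n}{n}\Big)^{\frac\beta{\beta+1}}\quad(\lambda>0\text{ fixed}),\qquad \psi^2\sim L^{\frac4{\beta+2}}\Big(\frac{\beta+2}{2\beta^2}\,\frac{\ln n}{n}\Big)^{\frac{2\beta}{\beta+2}}\quad(\lambda=0).$$
By Theorem 3, the logarithm is needed even at a black pixel.

Part (i) also gives the cost of not knowing that an image is isotropic. For $\beta_1=\beta_2=1$ we have $\gamma_1/\alpha_1=16/9<2=\gamma_0$, so there is asymptotically no cost. For $\beta_1=\beta_2=1/2$ we have $\gamma_1/\alpha_1=128/11$ and $\gamma_0=4$. The ridge then dominates, and the risk is multiplied by $(32/11)^{1/3}\approx1.43$.

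## 5 Conclusion

One filter, computed from the counts, attains the oracle rate of [10] with the tuned window. When $\ell\to\infty$ it attains the exact adaptive risk in the sense of Theorems 2 and 3, at bright and dark pixels alike. The results concern exponents in $[b,1]$ and anisotropy along the pixel axes. We have not optimised the constants $V_0$ and $C$ or run simulations, and we claim no practical advantage over patch-based filters.

## 6 Appendix: Proofs of the main results

Let $U_i(t)=\{z\in W_i:\omega_i(z)\le t\}$. We begin with some elementary facts.

**Lemma 1** *(a) The function $k$ is non-increasing in $a$, and increasing and convex in $d$. For $0<d\le T$ and $\sigma>0$,*
$$\frac{d^2}{2a+4d/3}\le k(a,d)\le\frac{d^2}{2a+d},\tag{12}$$
$$k(a,d)-k\big(a+\sigma,(d-\sigma)^+\big)\le\frac{T}{a+T}\big(\sigma+\sqrt{\sigma T}\big).\tag{13}$$

*(b) We have $m_i(t)\le|U_i(t)|\le3m_i(t)$, and $m_i(\varepsilon t)\ge\varepsilon^{1/b}m_i(t)$ for $0<\varepsilon\le1$.*

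*(c) The functions $V(t)/t$ and $K_j(t)/t$ are non-decreasing, and*
$$cV(t)\le K_j(t)\le9V(t),\qquad \ell/9\le V(\psi)\le C\ell.\tag{14}$$

*Proof* (a) Monotonicity and convexity follow from the integral defining $k$. The lower bound in (12) is Jensen's inequality for the density $2y/d^2$ on $[0,d]$. The upper bound follows from $\ln(1+x)\ge2x/(2+x)$. For (13), use $\partial_dk\le T/(a+T)$, the bound $\ln(1+x)\le\sqrt x$, and
$$k(a,d)-k(a+\sigma,d)=\int_0^d\frac y{a+y}\,\frac{\sigma\,dy}{a+y+\sigma}\le\frac{T}{a+T}\,\sigma\ln\Big(1+\frac T\sigma\Big).$$

(b) The set $U_i(t)$ has between $\min(D,\lfloor h_i(t)\rfloor+1)$ and $\min(D,2h_i(t)+1)$ elements. The second claim follows from (2).

(c) The ratio $V(t)/t$ is a product of non-decreasing functions, and $K_j$ is convex with $K_j(0)=0$. The sum (4) has at most $9m(t)$ non-zero terms, each at most $t^2/(\lambda+t)$. At least $16^{-1/b}m(t)$ pixels have $\omega\le t/4$, and each of them contributes at least $t^2/(8(\lambda+t))$. Finally, $K_0(\psi)\ge\ell$, and $K_j(\psi)=1+\ell_j(\psi)\le\ell$ for some $j\in J$. ∎

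### 6.1 Proof of Theorem 1

Here constants may depend on $\beta,L,\lambda,\Gamma,c_1$. Write $h=h_1(H)$, so that $H=LD_n^{-1}(h/D_n)^\beta$.

*Upper bound.* Let $w=e^{-\rho^2/H^2}/S$. The entropy bound $-\sum w\ln w\le\ln D^2$ gives $\sum w\rho^2\le H^2\ln(D^2/S)$, which bounds the squared bias. The variance is at most $\Gamma/S$, and $S\ge m(H)/e$. Take $h=D_n\theta^{-1/(2\beta+2)}$. Then $S\ge ch^2$ and $\ln(D^2/S)\le C\theta$, so both terms are at most $CD_n^{-2}\theta^{1/(\beta+1)}$.

*Lower bound.* The constant image has risk $\lambda/D^2$, which settles the case of bounded $\theta$. Let $\theta$ be large. Then $n$ is large too, since $\theta\le1+\ln N$. Put
$$h_*=D_n\theta^{1/(2\beta(\beta+1))},\qquad a=L(h_*/N)^\beta=LD_n^{-1}\theta^{1/(2\beta+2)}<\Gamma-\lambda.$$

If $H^2\ge a^2/\theta$, take $u=\lambda+\min(\omega,a)$. At most $9h_*^2$ pixels have $u<\lambda+a$. Since $D=D_ne^{\theta-1}$, the others contribute at least $(D^2-9h_*^2)e^{-\theta}\ge9h_*^2$ to $S$. The bias is therefore at least $a/2$.

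If $H^2<a^2/\theta$, then $h\le D_n\theta^{-1/(2\beta+2)}$. Take $u=\min(\lambda+\omega,\Gamma)$. We have
$$S\le\sum_{x\in\mathbb Z^2}e^{-(\|x\|_\infty/h)^{2\beta}}+ne^{-(\Gamma-\lambda)^2/a^2}\le C(1+h^2),$$
while $\sum e^{-2\rho^2/H^2}\ge e^{-2}m(H)\ge c(1+h^2)$. The variance is therefore at least $c/(1+h^2)\ge ca^2$. ∎

### 6.2 Proof of Theorem 2

We need three more lemmas. The first supplies the pairs used in Step 1 of the construction.

**Lemma 2** *If $V_0\ge e^6$, then for each level $s$ there is a finite set $\mathcal H_s$ of admissible pairs with the following properties.*

*(a) For each integer $M$, at most $CM^{13}$ of its members have $\lfloor q\rfloor=M$.*

*(b) For every admissible pair $(\tilde\omega,\tilde\lambda)$, some $A\in\mathcal H_s$ on the same side of $s$ satisfies $\Sigma(\tilde\omega,\tilde\lambda)\subset\mathcal U_A$, $p\ge\tilde p-1$ and $q\ge\tilde q-1$.*

*Proof* Admissible pairs have $6\le q\le\ln(\Gamma D^2)$. Fix a side of $s$ and the value $M=\lfloor q\rfloor$. We divide the corresponding pairs into cells.

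Since $t/r\le V(t)$, we have $0\le p\le2q$, so $\lfloor p\rfloor$ takes at most $CM$ values. Since $\lambda+t$ equals $s$ or $s+2t$ according to the side, $q-\ln t$ is an increasing function of $t$. Thus $\ln t$ ranges over an interval of length at most one, and $\lfloor M^2\ln t\rfloor$ takes at most $CM^2$ values.

Next, with $h_i=h_i(t)$, consider the profiles
$$\varphi_i(z)=\min\{2,\omega_i(z)/t\}=\min\{2,(z/h_i)^{\beta_i}\},\qquad z=0,\dots,D-1.$$
All profiles with $h_i\le2^{-1/b}$ coincide. Those with $h_i\ge DM^{2/b}$ take values in $[0,M^{-2}]$. For the others,
$$h_i\ge2^{-1/b}m_i(t)\ge2^{-1/b}De^{-\ell_0(t)}\ge2^{-1/b}De^{-M-1},$$
so $\ln h_i$ lies in an interval of length $CM$. Moreover $\varphi_i(z)$ is $(2/b)$-Lipschitz in each of $\beta_i$ and $\ln h_i$. Hence the profiles fall into at most $CM^5$ groups of uniform diameter at most $M^{-2}$.

A cell is determined by $\lfloor p\rfloor$, $\lfloor M^2\ln t\rfloor$ and the groups of $\varphi_1$ and $\varphi_2$. Let $\mathcal H_s$ contain one pair from each non-empty cell. This gives (a).

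If $(\tilde\omega,\tilde\lambda)$ is in the cell of $A$, then $|\tilde\lambda-\lambda|=|\tilde t-t|\le2t/M^2\le t/q$. If also $\omega_i(z)\le t$, then $\tilde\varphi_i(z)<2$, and so
$$\tilde\omega_i(z)\le(1+2M^{-2})(\omega_i(z)+tM^{-2})\le\omega_i(z)+5tM^{-2}\le\omega_i(z)+t/q.$$
This gives (b). ∎

For two images put
$$\mathcal K(f,g)=\sum_{x\in W}k\big(\min(f(x),g(x)),\,|f(x)-g(x)|\big).$$
The next lemma is a version of the test of [7] with unequal error probabilities.

**Lemma 3** *Let $\mathcal U,\mathcal U'\subset[0,\infty)^W$ be non-empty compact convex sets, and let $\pi,\pi'>0$. If $\mathcal K>(\sqrt\pi+\sqrt{\pi'})^2$ on $\mathcal U\times\mathcal U'$, there are $w$ and $\xi$ such that*
$$\mathbb P_f\Big(\sum wv\le\xi\Big)\le e^{-\pi}\quad(f\in\mathcal U),\qquad \mathbb P_g\Big(\sum wv>\xi\Big)\le e^{-\pi'}\quad(g\in\mathcal U').$$

*Proof* Let $\eta=\sqrt\pi/(\sqrt\pi+\sqrt{\pi'})$ and $\eta'=1-\eta$, so that $\pi/\eta+\pi'/\eta'=(\sqrt\pi+\sqrt{\pi'})^2$. Put
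$$F(w,f)=\frac1\eta\sum f\,(e^{-\eta w}-1),\qquad F'(w,g)=\frac1{\eta'}\sum g\,(e^{\eta'w}-1).$$
Then $\mathbb E_fe^{-\eta\sum wv}=e^{\eta F}$ and $\mathbb E_ge^{\eta'\sum wv}=e^{\eta'F'}$. Minimising at $w=\ln(f/g)$, or in the limit where $fg=0$, gives
$$\inf_w(F+F')=-\frac1{\eta\eta'}\sum\big(\eta'f+\eta g-f^{\eta'}g^{\eta}\big).$$
At a pixel with $f\le g$, the summand equals $\eta\int_f^g(1-(f/y)^{\eta'})\,dy$. Since $1-x^{\eta'}\ge\eta'(1-x)$, it is at least $\eta\eta'k(f,g-f)$. The case $f\ge g$ is symmetric. Hence $\inf_w(F+F')\le-\mathcal K(f,g)$.

The minimax theorem [18] allows an infimum and a maximum to be exchanged for a continuous convex–concave function, when the maximum is over a compact convex set. The function $F+F'$ is convex in $w$ and linear in $(f,g)$, and $\mathcal K$ is continuous. So some $w$ satisfies
$$\max_{\mathcal U}F(w,\cdot)+\max_{\mathcal U'}F'(w,\cdot)\le-\pi/\eta-\pi'/\eta'.$$
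Take $\xi=\max_{\mathcal U'}F'(w,\cdot)+\pi'/\eta'$ and apply Markov's inequality to the two exponentials. ∎

**Lemma 4** *Let $V_0$ be large enough, depending only on $b$. If $A$ and $A'$ are admissible and lie on opposite sides of $s$, then*
$$\mathcal K(f,g)>\big(\sqrt{p+G}+\sqrt{p'+G}\big)^2\qquad(f\in\mathcal U_A,\ g\in\mathcal U_{A'}).\tag{15}$$

*Proof* Unless an argument is shown, quantities of $A$ are evaluated at $t$ and those of $A'$ at $t'$. By symmetry assume $m\le m'$; the pair $A$ may lie on either side of $s$. Put
$$T=t+t'=|\lambda-\lambda'|,\qquad \Lambda=\max(\lambda,\lambda')=\min(\lambda,\lambda')+T,\qquad Q=mT^2/\Lambda.$$
Since $x^2/(\lambda+x)$ increases with $x$,
$$\frac{t^2}{\lambda+t}\le\frac Qm,\qquad \frac{t'^2}{\lambda'+t'}\le\frac Qm.\tag{16}$$
Thus $Q\ge V\ge V_0$, and we may take $Q$ as large as we need. By (8) and (14), $\ell_0\le9V\le9Q$. Also $q,q'\le\ell_0+\ln Q$ by (16). Using $p\le2\ln V$ and $p'\le2\ln V'$, we obtain
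$$G\le C\sqrt Q,\qquad p\le2\ln Q,\qquad p'\le2\ln Q+2\ln(m'/m)\le CQ,\tag{17}$$
where the last step uses $\ln(m'/m)\le\ell_0$.

We use the following notation for two values of $\varepsilon\in(0,1)$, each satisfying
$$t/q\le\varepsilon T,\qquad t'/q'\le\varepsilon T.\tag{18}$$
Write $a\approx a'$ if $|a-a'|$ is at most an absolute constant times $\varepsilon T$. Let $R_i=U_i(\varepsilon t)$, $R_i'=U_i'(\varepsilon t')$, $R=R_1\times R_2$ and $R'=R_1'\times R_2'$. For each $i$, one of $R_i,R_i'$ contains the other.

By (9), $f(0)\approx\lambda$, and replacing a coordinate $x_i\in R_i$ by $0$ preserves $f(x)$ up to $\approx$. The same holds for $g$, $\lambda'$ and $R_i'$.

Call a pixel *bad* if its term in $\mathcal K(f,g)$ exceeds $\varepsilon^2T^2/\Lambda$, and *good* otherwise. By (12), $f\approx g$ at a good pixel where one of the two values is $O(\Lambda)$. This proviso holds at every use below.

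*Step 1: $\mathcal K(f,g)\ge c_0Q$ for some $c_0=c_0(b)>0$.* Let $\varepsilon$ be a small absolute constant. Then (18) holds because $q,q'\ge\ln V_0$.

If one of $R,R'$ contains the other, then $f\approx\lambda$ and $g\approx\lambda'$ on the smaller one, so all its pixels are bad.

Otherwise we may assume $R_1'\subset R_1$ and $R_2\subset R_2'$. We compare the two rectangles through a third one, in the spirit of [8]. Let $x\in R$, $y\in R'$ and $z=(x_1,y_2)$. If all three pixels were good, we would have
$$\lambda\approx f(x)\approx g(x)\approx g(z)\approx f(z)\approx f(y)\approx g(y)\approx\lambda',$$
which is false for small $\varepsilon$. Choose $x$ and $y$ independently and uniformly. Then $z$ is uniform on $R_1\times R_2'\supset R$, so at least a third of the pixels in one of the three rectangles are bad.

In either case there are at least $\min(|R|,|R'|)/3\ge\varepsilon^{2/b}m/3$ bad pixels, which proves the claim.

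*Step 2: reduction to $m'$ much larger than $m$.* If $\ln(m'/m)\le c_0Q/8$, then by (17) the right side of (15) is at most $2p+2p'+4G\le c_0Q/2+C\sqrt Q$. Step 1 then proves (15). So assume
$$m'/m>e^{c_0Q/8}.\tag{19}$$
Then $q\ge\ell_0\ge cQ$ and $V\ge\ell_0/9\ge cQ$. By (17), the right side of (15) is at most $p'+CQ^{3/4}$. It therefore suffices to prove
$$\mathcal K(f,g)\ge p'+cQ^{4/5}-CQ^{3/4},\tag{20}$$
and in doing so we may assume $\mathcal K(f,g)\le CQ$.

From now on $\varepsilon=Q^{-1/2}$, so there are at most $CQm$ bad pixels. We check (18). The first inequality follows from $q\ge cQ$, and so does the second if $q'\ge q/2$. If $q'<q/2$, then
$$\frac{t'^2}{2\Lambda}\le\frac{t'^2}{\lambda'+t'}=e^{q'-q}\frac{t^2}{\lambda+t}\le e^{-q/2}\frac{T^2}\Lambda,$$
so that $t'\le\varepsilon T$.

*Step 3: the shape of $g$.* Let $U=U_1\times U_2$. We show that for some $j\in J$,
$$|g(x)-\lambda'|\le\omega_j(x)+C\varepsilon T\quad\text{for all but at most }\varepsilon|U|\text{ pixels }x\in U,\tag{21}$$
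$$h_j'\le\varepsilon^{-1/b}m_j\quad\text{if }j\ne0.\tag{22}$$
If $U\subset R'$, take $j=0$.

Suppose instead that $U_i\not\subset R_i'$ for some $i$. Then some non-zero $z\in W_i$ satisfies $\varepsilon^{1/b}h_i'<|z|\le h_i$. Since $|z|\le m_i$, we get $h_i'\le\varepsilon^{-1/b}m_i$, and hence $m_i'\le\varepsilon^{-1/b}m_i$. By (19), this cannot hold for both values of $i$. In particular it cannot occur in the isotropic scale.

We may thus assume that the scale is anisotropic, that (22) holds with $j=1$, and that $U_2\subset R_2'$. By Lemma 1(b), $|R_1\cap R_1'|\ge\varepsilon^{2/b}m_1'$. Choose $y\in R_2'$ such that the row $W_1\times\{y\}$ has the fewest bad pixels. By (19), their number is at most
$$\frac{CQm}{|R_2'|}\le CQ\,\varepsilon^{-1/b}\,\frac m{m'}\,m_1'\le\varepsilon|R_1\cap R_1'|\le\varepsilon|U_1|.$$
Hence there is a good pixel $(z,y)$ with $z\in R_1\cap R_1'$, and
$$\lambda'\approx g(z,y)\approx f(z,y)\approx f(0,y).$$
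For $x\in U$, condition (9) now gives $|f(x_1,y)-\lambda'|\le\omega_1(x_1)+C\varepsilon T$. If $(x_1,y)$ is good, then
$$f(x_1,y)\approx g(x_1,y)\approx g(x_1,0)\approx g(x).$$
This proves (21) with $j=1$.

*Step 4: the size of $p'$.* Put $\nu=2$ if $\lambda'<t'/20$, and $\nu=1$ otherwise. We show that
$$p'\le\nu\ell_j+C\ln Q.\tag{23}$$
Recall that $t'/r'=e^{p'/2}\ge1$. We have
$$\frac{r'^2}{\lambda'+r'}\le21\,e^{-p'/\nu}\frac{t'^2}{\lambda'+t'}.$$
For $\nu=1$ this holds because $\lambda'+t'\le21\lambda'$. For $\nu=2$ it holds because $x/(\lambda'+x)$ is non-decreasing. Since $V'(r')=1$, (16) gives
$$p'/\nu\le\ln(21Q)+\ln\big(m'(r')/m\big).$$
For $j=0$, the bound $m'(r')\le D^2$ proves (23).

For $j=1$, (22) and $\beta_1'\le1$ give $m'(r')\le D\max\{1,\varepsilon^{-1/b}m_1e^{-p'/2}\}$. Therefore
$$\frac{p'}\nu\le C\ln Q+\max\Big\{\ln\frac Dm,\ \ln\frac D{m_2}-\frac{p'}2\Big\}.$$
Since $1/\nu+1/2\ge3/(2\nu)$, (23) follows from (5).

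*Step 5: the size of $\mathcal K(f,g)$.* Let $x$ be a pixel with $\omega(x)+\omega_j(x)<t$ at which the inequality in (21) holds. Omitting the argument $x$, put
$$a=\min(\lambda+\omega,\lambda'+\omega_j),\qquad d=T-\omega-\omega_j.$$
By (9) and (21), $\min(f,g)\le a+C\varepsilon T$ and $|f-g|\ge d-C\varepsilon T$. Since $a+T\ge\Lambda$, (13) shows that the term of $x$ in $\mathcal K(f,g)$ is at least $k(a,d)-C\sqrt\varepsilon\,T^2/\Lambda$.

We claim that $k(a,d)\ge\nu k(\lambda+\omega,d)$. For $\nu=1$ this is monotonicity. If $\nu=2$, then $\lambda'<t'$, so $A'$ lies below $s$ and $\lambda\ge T$. Using $\omega_j\le\omega$, we get
$$2a+\tfrac43d\le2\lambda'+\tfrac43T\le\tfrac32T,\qquad 2(\lambda+\omega)+d\ge3T.$$
The claim now follows from (12).

Since $T\ge t$, the quantity $k(\lambda+\omega,d)$ is at least the term of $x$ in $K_j$. By (16), each term of $K_j$ is at most $Q/m$. There are at most $9m$ non-zero terms, and (21) excludes at most $9\varepsilon m$ of them. Summing over the remaining pixels and using (8), we obtain
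$$\mathcal K(f,g)\ge\nu K_j-CQ^{3/4}\ge\nu\ell_j+V^{4/5}-CQ^{3/4}.$$
Together with $V\ge cQ$ and (23), this proves (20). ∎

We now prove Theorem 2. By Lemmas 2–4 the filter is well defined. Let $u\in\Sigma(\omega,\lambda)$, and put $\psi_*=(1+C_2\ell^{-1/5})\psi$ with a large constant $C_2$.

Let $t=z\psi\ge\psi_*$. By Lemma 1(c), $V(t)\ge z\ell/9\ge C_2/9$ and
$$K_j(t)-\ell_j(t)\ge K_j(t)-K_j(\psi)\ge(1-1/z)K_j(t)\ge c\,(z-1)z^{-4/5}\ell^{1/5}\,V(t)^{4/5}.$$
The function $(z-1)z^{-4/5}$ is increasing, so the factor in front of $V(t)^{4/5}$ is at least $cC_2(1+C_2)^{-4/5}$. For $C_2$ large, the pair $(\omega,\lambda)$ is therefore admissible at every level with $t=|s-\lambda|\ge\psi_*$.

Put $\tau=D^{-2}$. From $V(t)\le t/\tau$, $V(\psi_*)\ge1$ and (14), we get
$$r\le\psi_*,\qquad \tau\le\psi_*,\qquad \tau\le9\psi/\ell.\tag{24}$$

Call a level *wrong* if $|s-\lambda|\ge\psi_*$ and $\Phi_s\ne\mathbf 1\{\lambda>s\}$. For a level with $|s-\lambda|\ge\psi_*$, let $A\in\mathcal H_s$ be the pair given for $(\omega,\lambda)$ by Lemma 2(b). By (11), $s$ can be wrong only if the test between $A$ and some pair on the other side decides against $A$. By (10) and Lemma 2(a),
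$$\mathbb P(s\text{ is wrong})\le C(r/t)^2e^{-\sqrt q}\sum_{M\ge1}M^{13}e^{-\sqrt M},$$
where $q=\ln(D^2t^2/(\lambda+t))$. Moreover
$$q\ge\ln(t/\psi)+\ell_0(\psi)+\ln V(\psi)\ge\ln(t/\psi_*)+\ell-C.$$
Hence
$$\mathbb P(s\text{ is wrong})\le\frac{Cr^2}{t^2\,(\ell+\ln(t/\psi_*))^2}.\tag{25}$$

Let $Y$ be the larger of the numbers of wrong levels above $\lambda$ and below $\lambda$. By (11), $|\hat u(x_0)-\lambda|\le\psi_*+\tau+\tau Y$. On one side, the successive wrong levels are at distances at least $\psi_*,\psi_*+\tau,\dots$ from $\lambda$. Thus
$$(\psi_*+\tau+\tau Y)^2-(\psi_*+\tau)^2=\tau\sum_{i=0}^{Y-1}\big(2(\psi_*+i\tau)+3\tau\big)\le5\tau\sum_{s\text{ wrong}}|s-\lambda|.$$
Take expectations, use (25), and compare the sum with an integral:
$$\mathbb E(\hat u(x_0)-\lambda)^2\le(\psi_*+\tau)^2+Cr^2\Big(\frac{\tau}{\psi_*\ell^2}+\int_{\psi_*}^\infty\frac{dt}{t(\ell+\ln(t/\psi_*))^2}\Big).$$
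The integral equals $1/\ell$. By (24), the right side is at most $(1+C\ell^{-1/5})\psi^2$. ∎

### 6.3 Proof of Theorem 3

Here $m_i$, $h_i$ and $\ell_j$ are evaluated at $\psi$. Choose $j\in J$ with $K_j(\psi)=1+\ell_j$. By symmetry assume $j\in\{0,1\}$. By (14), $c\ell\le1+\ell_j\le\ell$.

Put $\zeta=C_3(\ell^{-1/3}+\ell^{-1}\ln B)$ with a large constant $C_3$. We may assume that $\ell$ is large and $\zeta\le1/2$, since otherwise the claim is trivial for large $C$. Let $t=(1-\zeta)\psi$ and
$$g=\lambda+t-\min\{t/2,\ \max(\psi/\ell,\ \omega_j)\},\qquad f=\min(g,\lambda+\omega).$$
Both images take values in $[0,\Gamma]$, and $g>0$. Since $\omega$ is subadditive, $f\in\Sigma(\omega,\lambda)$. Put $\lambda'=g(0)=\lambda+t-\psi/\ell$.

*The image $g$ belongs to a Lipschitz class with small risk.* Let $t_1=\psi\ell^{1/b}e^{-\ell_j/2}$, which is at most $\psi$ for large $\ell$. We find a modulus $\omega'$ of the scale, with both exponents equal to $1$, such that
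$$g\in\Sigma(\omega',\lambda'),\qquad m'(t_1)=me^{\ell_j}.\tag{26}$$
If $j=0$, then $g$ is constant, and we take $L_1'=L_2'$ so small that $m'(t_1)=D^2$.

If $j=1$, then $g$ depends only on $x_1$, and it varies only where $\psi/\ell\le\omega_1\le\psi$. There $|x_1|\ge\ell^{-1/b}h_1$, so its slope is at most $\psi\ell^{1/b}/h_1$. Its increments are also at most $\psi$, which covers the case $h_1<1$. We can therefore take $\omega_1'(z)=\psi\ell^{1/b}|z|/m_1$, and $L_2'$ so small that $m_2'(t_1)=D$. By (5),
$$m'(t_1)=D\max\{1,m_1e^{-\ell_1/2}\}=me^{\ell_1}.$$

By (26), $V'(t_1)\ge\ell^{2/b}V(\psi)/2\ge c\ell^3$, while $\ell_0'(t_1)\le\ell$. So (6) and (14) give $\psi(\omega',\lambda')\le t_1$. By the hypothesis on $\tilde u$, the event $E=\{|\tilde u-\lambda'|>\psi/\ell\}$ satisfies
$$\mathbb P_g(E)\le B\ell^{2+2/b}e^{-\ell_j}.$$

*The images $f$ and $g$ are hard to distinguish.* Where $f<g$ we have $\omega_j<t/2$, so $f=\lambda+\omega$ and $g-f\le t-\omega-\omega_j$ there. Under $\mathbb P_f$, the variable $Z=\ln(d\mathbb P_f/d\mathbb P_g)$ therefore has mean
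$$\mathcal K(f,g)\le K_j(t)\le(1-\zeta)(1+\ell_j).$$
Its variance is $\sum_{f>0}f\ln^2(g/f)$. Since $e^y-1-y\ge y^2/2$ for $y\ge0$, this is at most $2\mathcal K(f,g)\le2\ell$.

Split $E$ according to whether $Z$ exceeds its mean by more than $\ell^{2/3}$. Chebyshev's inequality and a change of measure give
$$\mathbb P_f(E)\le2\ell^{-1/3}+B\ell^{2+2/b}\exp\big(1+\ell^{2/3}-\zeta(1+\ell_j)\big)\le C\ell^{-1/3}$$
when $C_3$ is large. Outside $E$ we have $\tilde u-\lambda\ge(1-\zeta-2/\ell)\psi$. Hence
$$\mathbb E_f(\tilde u-\lambda)^2\ge(1-C\ell^{-1/3})(1-\zeta-2/\ell)^2\psi^2,$$
which proves the theorem. ∎

### 6.4 Proofs of the corollaries

*Proof of Corollary 1.* Here constants may depend on $b,\beta,L,\Gamma,c_1$. Let $t=C_4(\theta/n)^{\beta/(2\beta+2)}\le C_4$, with $C_4\ge L$. Then $h_i(t)\ge D_n\theta^{1/(2\beta+2)}$ and $D\ge cD_n\theta$, so $m(t)\ge cD_n^2\theta^{1/(\beta+1)}$. It follows that
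$$\ell_j(t)\le C\theta,\qquad V(t)\ge cC_4^2\theta/(\Gamma+C_4),$$
with $c,C$ independent of $C_4$. For large $C_4$, (6) and (14) give $\psi\le t$, and Theorem 2 applies. ∎

*Proof of Corollary 2.* In each case we compute the limits of $K_j(t)/\ln n$ and $\ell_j(t)/\ln n$ when $t$ is a fixed multiple $y$ of the claimed order. Since $K_j-\ell_j$ is increasing, these limits determine the asymptotics of $\psi$. They also give $\ell\asymp\ln n$.

(i) Let $t=y(\lambda\bar L\ln n/n)^{1/(\kappa+2)}$. The condition on the exponents gives $h_i(t)\to\infty$, and $h_i(t)=o(D)$. So (5) yields $\ell_j(t)/\ln n\to\gamma_j/(\kappa+2)$.

The region $\{\omega+\omega_j\le z\}\subset\mathbb R^2$ has area $4n\alpha_jz^\kappa/\bar L$. By (12) and convergence of Riemann sums,
$$K_j(t)\sim\frac{4n\alpha_j}{2\lambda\bar L}\int_0^t(t-z)^2\kappa z^{\kappa-1}\,dz=\frac{4\alpha_jy^{\kappa+2}\ln n}{(\kappa+1)(\kappa+2)}.$$
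The two limits agree when $y^{\kappa+2}=(\kappa+1)\gamma_j/(4\alpha_j)$. By (6), $\psi$ corresponds to the largest of these values over $j\in J$.

(ii) Here $\kappa=2/\beta$. For $t=y\mu_n$ we have $h_1(t)\to\infty$, $h_1(t)=o(D)$ and $\ell_0(t)/\ln n\to2/(\beta+2)$. The function $k$ is continuous and homogeneous of degree one, so
$$\frac{K_0(t)}{\ln n}\to4\int_0^yk(a+z,y-z)\,\kappa z^{\kappa-1}\,dz=4\int_0^yz^\kappa\ln\frac{a+y}{a+z}\,dz,$$
after an integration by parts. The right side increases continuously from $0$ to $\infty$ with $y$. Equating the two limits gives the result. ∎
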